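\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\1}{\mathbf 1}

\title{Kernel Matching on the Estimated Propensity Score\\ without Strict Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit theorems for kernel matching require the propensity score to stay away from zero and one and to have a smooth density. This paper removes both requirements, for the average treatment effect (ATE) and the average treatment effect on the treated (ATT). The score is fitted by logit or probit on the same sample, and the estimator is neither trimmed nor bias-corrected. Under a tail condition that allows every polynomial tail, the estimator remains asymptotically normal even when the semiparametric variance bound is infinite. We find its rate and give one standard error that is valid in all regimes. We also characterize the bandwidths that need no knowledge of the score distribution: among polynomially vanishing bandwidths, the $t$-statistic is asymptotically standard normal for every distribution in the model if and only if $h\asymp N^{-1/2}$.
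\end{abstract}

\section{Introduction}

In an observational study, a treatment effect is estimated by comparing each unit with similar units from the other group. Under unconfoundedness, similarity in the propensity score is enough \cite{RR}. Kernel matching makes this comparison through a kernel average, and its theory goes back to \cite{HIT}; see also \cite{MRS}. Ding, Li, Gao and Ng \cite[Theorem 5]{DLGN} give root-$N$ normal limits for the untrimmed estimator with a maximum likelihood score. They assume strict overlap, three derivatives of the score density and of the outcome regressions, $Nh\to\infty$ and $Nh^4=O(1)$. The parallel results for nearest-neighbor matching \cite{AI,HH} and caliper matching \cite{KPV} also assume strict overlap and a continuous score density.

Strict overlap fails whenever the logit or probit index is unbounded, as it is in three of the five simulation settings of \cite{DLGN}. The variance bound may then be infinite \cite{KT}, and matching estimators need not be asymptotically normal \cite{AK}. The closest results in this situation concern other estimators. Ma and Wang \cite{MW} show that inverse probability weighting can have non-normal limits, and they use bias correction and subsampling. Dorn \cite{Dorn} obtains normal $t$-statistics for a cross-fitted doubly robust estimator whose scores are clipped at a threshold of larger order than $N^{-1/2}$. His results allow nonparametric scores and are uniform over classes of distributions. Ours concern a parametric score and a fixed distribution.

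This paper makes three contributions. First, we extend the theorem of \cite{DLGN} to scores without strict overlap. The score density may be discontinuous and unbounded, the outcome regressions need one derivative, and the restriction $Nh^4=O(1)$ is dropped. Second, we give a standard error that is consistent whether or not the variance bound is finite. Third, we prove that $N^{-1/2}$ is the one bandwidth order at which the $t$-statistic is always asymptotically standard normal. This is the order used in the simulations of \cite{DLGN}.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

\section{Notation and the Kernel-matching Estimators}

We observe $N$ independent copies of $(Y,W,X)$, where $W\in\{0,1\}$ and $Y=Y(W)$. The targets are $\tau=E\{Y(1)-Y(0)\}$ and $\tau_t=E\{Y(1)-Y(0)\mid W=1\}$. Let $p_\beta(x)=F(x^\top\beta)$, where $F$ is the logistic or standard normal distribution function. The letters $c$ and $C$ denote positive constants that may change from line to line.

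\begin{assumption}\label{a1}
(i) $W\perp\{Y(0),Y(1)\}\mid X$, and $P(W=1\mid X)=p:=p_{\beta^*}(X)$.

(ii) $X$ has finite moments of all orders and $E(XX^\top)$ is nonsingular. Some coordinate of $X$ with a nonzero coefficient in $\beta^*$ has a conditional Lebesgue density given the others.

(iii) $E\{Y(w)^4\mid X\}\le C$ and $\operatorname{Var}\{Y(w)\mid X\}\ge c$ for $w=0,1$.
\end{assumption}

Write $\pi=EW$, $\mu_w(X)=E\{Y(w)\mid X\}$, $m_{w,\beta}(u)=E\{Y(w)\mid p_\beta(X)=u\}$, $m_w=m_{w,\beta^*}$ and $\varepsilon=Y-m_W(p)$. Put
\[
\dot p=F'(X^\top\beta^*)X,\qquad s=\frac{(W-p)\dot p}{p(1-p)},\qquad I=E(ss^\top).
\]
Let $\hat\beta$ be the maximum likelihood estimator and $\hat p_i=p_{\hat\beta}(X_i)$. For a kernel $K$ and a deterministic bandwidth $h=h_N$, the total weight that unit $j$ receives as a match is
\[
\hat M_j=\sum_{i:W_i\ne W_j}\frac{K\{(\hat p_j-\hat p_i)/h\}}{\sum_{l:W_l=W_j}K\{(\hat p_l-\hat p_i)/h\}}.
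\]
With $N_1=\sum_iW_i$, the estimators of \cite{DLGN} are
\[
\hat\tau=\frac1N\sum_j(2W_j-1)(1+\hat M_j)Y_j,\qquad
\hat\tau_t=\frac1{N_1}\sum_j\{W_j-(1-W_j)\hat M_j\}Y_j .
\]
To define their smoothing bias, write $U=p_\beta(X)$ and
\[
b_1(\beta)=E[(1-U)\{\tilde m(U)-\mu_1(X)\}],\qquad
\tilde m(u)=\frac{E[UK\{(U-u)/h\}\mu_1(X)]}{E[UK\{(U-u)/h\}]}.
\]
Define $b_0$ in the same way with $1-U$ and $\mu_0$ in place of $U$ and $\mu_1$. Then $B_N=b_1-b_0$ and $B_{t,N}=-b_0/\pi$ are the exact quantities that \cite{DLGN} approximate, at $\beta^*$, by multiples of $h^2$.

\section{Asymptotic Properties without Strict Overlap}

\begin{assumption}\label{a2}
$K$ is proportional to $e^{-\varphi}$, where $\varphi$ is even, convex, nonconstant and continuously differentiable, and $|\varphi'(z)|\le C(1+|z|)$.
\end{assumption}

This covers the Gaussian and logistic kernels. A compactly supported kernel can leave the estimator undefined. For example, if $p$ is uniform and $h=N^{-1/2}$, then with probability tending to $e^{-8}$ no treated unit has $p\le4h$.

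\begin{assumption}\label{a3}
There are $A>1$, $\alpha\in[1/2,1]$ and $\nu>2\alpha-1$ such that the following hold for $U=p_\beta(X)$ and all $\beta$ in a neighborhood of $\beta^*$.

(i) $P(U\le u/A)\le\frac12P(U\le u)$ for $0<u\le1$, and the same holds for $1-U$.

(ii) Each $m_{w,\beta}$ has a locally absolutely continuous version on $(0,1)$ with $|m_{w,\beta}|\le C$ and $|m'_{w,\beta}(u)|\le C\{u(1-u)\}^{-\alpha}$. Also $E\{U(1-U)\}^{-\nu}\le C$.
\end{assumption}

Part (i) only needs checking for small $u$. It holds under strict overlap. It also holds if the density $f$ of $U$ is such that $u^{1-\kappa}f(u)$ is nondecreasing near zero for some $\kappa>0$, and likewise for $1-U$, uniformly in $\beta$. Thus it allows Beta tails of any weight, and normal covariates with either link.

Part (i) implies that some negative moment is bounded, so the moment condition in (ii) is automatic when $\alpha=1/2$. The uniform Lipschitz condition used in \cite{HH} therefore implies (ii). For the logit link, $\alpha=1$ asks for a regression that is Lipschitz in the index. This covers Settings III--V of \cite{DLGN}. For the probit link with normal covariates, $E(1/p)=\infty$ once the index has variance above one. In that case (ii) holds, for example, if each $\mu_w$ is a Lipschitz function of $p$.

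The rates are governed by
\[
V_N=E\Big(\frac1{p+h}+\frac1{1-p+h}\Big),\qquad V_{t,N}=E\Big(\frac1{1-p+h}\Big).
\]
For $V=V_N$ or $V=V_{t,N}$, our bandwidth condition is
\begin{equation}\label{H}
h=O(N^{-\epsilon})\text{ for some }\epsilon>0,\quad\text{and either }\ \liminf Nh^2>0\ \text{ or }\ Nh^2V\to\infty .
\end{equation}
Define $c_1=E[\dot p\{\mu_1(X)-m_1(p)\}/p]$ and $c_0=E[\dot p\{\mu_0(X)-m_0(p)\}/(1-p)]$. The influence functions obtained in \cite{DLGN} can be written as
\begin{align*}
\Psi&=m_1(p)-m_0(p)-\tau+\frac{W\varepsilon}{p}-\frac{(1-W)\varepsilon}{1-p}-(c_1+c_0)^\top I^{-1}s,\\
\Psi_t&=\frac1\pi\Big[W\{Y-m_0(p)-\tau_t\}-\frac{(1-W)p\,\varepsilon}{1-p}-c_0^\top I^{-1}s\Big].
\end{align*}

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold.

(i) If \eqref{H} holds with $V=V_N$, there are constants $\sigma_N^2\asymp V_N$ such that
\[
\frac{\sqrt N\{\hat\tau-\tau-B_N(\hat\beta)\}}{\sigma_N}\xrightarrow{d}\mathcal N(0,1),
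\qquad B_N(\hat\beta)=o_p(h\sigma_N).
\]
If $E\{p(1-p)\}^{-1}<\infty$, then $\sigma_N^2\to E\Psi^2$. Otherwise $\sigma_N\to\infty$.

(ii) If \eqref{H} holds with $V=V_{t,N}$, there are constants $\sigma_{t,N}^2\asymp V_{t,N}$ such that
\[
\frac{\sqrt N\{\hat\tau_t-\tau_t-B_{t,N}(\hat\beta)\}}{\sigma_{t,N}}\xrightarrow{d}\mathcal N(0,1),
\qquad B_{t,N}(\hat\beta)=o_p(h\sigma_{t,N}).
\]
If $E(1-p)^{-1}<\infty$, then $\sigma_{t,N}^2\to E\Psi_t^2$. Otherwise $\sigma_{t,N}\to\infty$.
\end{theorem}

Formulas for $\sigma_N$ and $\sigma_{t,N}$ are given in the proof.

\begin{remark}
If $h\asymp N^{-1/2}$, then \eqref{H} always holds and the bias can be omitted. In this case $\hat\tau$ is root-$N$ consistent exactly when $E\{p(1-p)\}^{-1}<\infty$.

Suppose instead that $P\{p(1-p)\le u\}\asymp u^\kappa$ with $0<\kappa<1$. Then $V_N\asymp h^{\kappa-1}$, and $Nh^2V_N\to\infty$ becomes $Nh^{1+\kappa}\to\infty$. This parallels the heavy trimming regime of \cite{MW}. At $h\asymp N^{-1/2}$ the error of $\hat\tau$ has order $N^{-(1+\kappa)/4}$ and a centered normal limit. Untrimmed inverse weighting has the larger order $N^{-\kappa/(1+\kappa)}$ and a stable limit under the conditions of \cite{MW}.
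\end{remark}

Under overlap and slight regularity of the density, smaller bandwidths are covered as well.

\begin{proposition}\label{small}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\epsilon\in(0,1/2)$. Suppose that, for all $\beta$ near $\beta^*$, we have $c\le p_\beta(X)\le1-c$ and the density $f_\beta$ of $p_\beta(X)$ satisfies $\|f_\beta(\cdot+r)-f_\beta\|_1\le C|r|^\epsilon$. Then the conclusions of Theorem \ref{main} hold whenever $N^{\epsilon-1}\le h\le N^{-\epsilon}$.
\end{proposition}

\subsection{Variance estimation}

We use the matching weights in place of inverse scores. Let $\hat m_w(u)$ be the mean outcome of the $\lceil N^{4/5}\rceil$ units of group $w$ whose fitted scores are nearest to $u$, with ties included. Let $\hat\varepsilon_i=Y_i-\hat m_{W_i}(\hat p_i)$, and let $\hat s_i$ be $s_i$ evaluated at $\hat\beta$. Define
\begin{align*}
\hat I&=\frac1N\sum_i\hat s_i\hat s_i^\top,\qquad
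\hat c_w=\frac{2w-1}N\sum_{i:W_i=w}(1+\hat M_i)\hat\varepsilon_i\hat s_i,\\
\hat\Psi_i&=\hat m_1(\hat p_i)-\hat m_0(\hat p_i)-\hat\tau+(2W_i-1)(1+\hat M_i)\hat\varepsilon_i-(\hat c_1+\hat c_0)^\top\hat I^{-1}\hat s_i,\\
\hat\Psi_{t,i}&=\frac N{N_1}\big[W_i\{Y_i-\hat m_0(\hat p_i)-\hat\tau_t\}-(1-W_i)\hat M_i\hat\varepsilon_i-\hat c_0^\top\hat I^{-1}\hat s_i\big].
\end{align*}
Set $\hat\sigma^2=N^{-1}\sum_i\hat\Psi_i^2$ and $\hat\sigma_t^2=N^{-1}\sum_i\hat\Psi_{t,i}^2$.

\begin{theorem}\label{var}
Under the conditions of Theorem \ref{main}(i), $\hat\sigma/\sigma_N\xrightarrow{p}1$. Under those of Theorem \ref{main}(ii), $\hat\sigma_t/\sigma_{t,N}\xrightarrow{p}1$.
\end{theorem}

\subsection{Choice of bandwidth}

\begin{theorem}\label{iff}
Fix a kernel satisfying Assumption \ref{a2} and a sequence $h=O(N^{-\epsilon})$ with $\epsilon>0$. Then
\[
\sqrt N(\hat\tau-\tau)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)
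\]
for every distribution satisfying Assumptions \ref{a1} and \ref{a3} if and only if
\[
0<\liminf\sqrt N\,h\le\limsup\sqrt N\,h<\infty .
\]
The same is true of $\sqrt N(\hat\tau_t-\tau_t)/\hat\sigma_t$.
\end{theorem}

The two bounds have different causes. With a smaller bandwidth, a few units in the tail can carry a fixed share of the variance. With a larger one, a rough score density can make the bias dominate, even under strict overlap.

\section{Concluding Remarks}

Kernel smoothing limits the population weight of a treated unit to a multiple of $1/(p+h)$. It does so by moving weight to units with nearly the same score, so that the bias is $o(h\sigma_N)$. These two facts explain why the unmodified estimator tolerates weak overlap.

Some of our conditions are not stated in \cite{DLGN}. We require a positive log-concave kernel, moment bounds, and regularity that is uniform near $\beta^*$. We also do not treat bandwidths for which $Nh$ grows more slowly than every power of $N$. Data-driven bandwidths and nonparametric scores are left for future work.

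\appendix
\section{Proof of Main Results}
\numberwithin{equation}{section}
\setcounter{equation}{0}

\subsection*{Preliminaries}

We study the imputation of $Y(1)$ and drop the subscript $w=1$. Replacing $(W,X)$ by $(1-W,-X)$ gives the results for $Y(0)$.

The sequence $V$ in \eqref{H} has a limit in $(0,\infty]$. We may therefore assume that $V\ge E(p+h)^{-1}$ and that one of two cases holds:
\begin{itemize}
\item[] Case A: $Nh^2V\to\infty$.
\item[] Case B: $V$ is bounded, so that $Ep^{-1}<\infty$, and $\liminf Nh^2>0$.
\end{itemize}
In both cases $h^{-2}\le CNV$. Since $V\le2/h$, also $h\ge c/N$.

Decrease $\nu$ so that $\nu<2\alpha$. Fix $\delta\in(0,1/6)$ with $3\delta<\nu(\epsilon-\delta)$, and put $\zeta=hN^\delta$ and $\Lambda=\log^2N$. Let $\chi_-$ be a smooth function with values in $[0,1]$, equal to one on $[0,\zeta]$ and to zero on $[2\zeta,1]$, with $|\chi_-'|\le C/\zeta$. Put $\chi_+=1-\chi_-$. We refer to $\chi_-$ as the tail and to $\chi_+$ as the core.

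The log-likelihood is smooth and concave, so standard theory gives $\hat\beta-\beta^*=I^{-1}N^{-1}\sum_is_i+o_p(N^{-1/2})$. It therefore suffices to work on $\mathcal B_N=\{\beta:|\beta-\beta^*|\le L/\sqrt N\}$ for an arbitrary fixed $L$. All bounds below are uniform on $\mathcal B_N$. A subscript $*$ means $\beta=\beta^*$.

For both links, $|\nabla_\beta p_\beta|\le\Gamma p_\beta(1-p_\beta)$ with $\Gamma=\Gamma(X)=C(1+|X|)^2\ge1$. Hence
\begin{equation}\label{ratio}
|\log(p_\beta(X)/p)|\le LN^{\delta-1/2}\quad\text{on }\{\Gamma\le N^\delta\}.
\end{equation}
Call a quantity \emph{negligible} if it decays faster than every power of $N$. The event $\Gamma>N^\delta$ has negligible probability, and we omit it from expectations whose integrands are bounded by a power of $N$. In particular $E(p_\beta(X)+h)^{-1}\le CV$.

As in \cite{AI}, let $P_\beta$ be the law under which $X$ is unchanged and $W\mid X$ is Bernoulli$(p_\beta(X))$. Write $\xi\prec x$ if $P_\beta(|\xi|>N^\eta x)$ is negligible for every $\eta>0$.

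Normalize $K(0)=1$. Convexity of $\varphi$ gives
\begin{equation}\label{K}
K(z)\le Ce^{-c|z|},\qquad K(x+y)\le K(x)K(y)\quad(x,y\ge0).
\end{equation}

For a given $\beta$, let $U=p_\beta(X)$ have law $G$, and let $H(du)=uG(du)$. Put $e_\beta=\mu(X)-m_\beta(U)$, which is bounded. Define
\begin{gather*}
K_{ij}=K\Big(\frac{U_j-U_i}h\Big),\qquad A_i=\sum_lW_lK_{il},\qquad \omega_{ij}=\frac{(1-W_i)W_jK_{ij}}{A_i},\qquad a(u)=\int K\Big(\frac{v-u}h\Big)H(dv),\\
M_j^\chi=\sum_i\chi(U_i)\omega_{ij},\qquad
\bar M^\chi(v)=\int\frac{\chi(u)(1-u)K\{(v-u)/h\}}{a(u)}G(du).
\end{gather*}
Here $0/0=0$ and $\chi$ takes values in $[0,1]$. We write $\pm$ for the superscript $\chi_\pm$ and omit the superscript when $\chi=1$.

Let $Q$ be the law under which $X'\sim P_X$ and, given $X'$, the variables $X$ and $X''$ are independent with law $UK\{(U-U')/h\}a(U')^{-1}dP_X$. Put $Z=(U-U')/h$, $Z''=(U''-U')/h$, and
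\[
b^\chi(\beta)=E_Q[\chi(U')(1-U')\{\mu(X)-\mu(X')\}]=E_Q[\chi(U')(1-U')\{m_\beta(U)-m_\beta(U')\}].
\]
For $\chi=1$ this is $b=b_1$.

Divide $[0,1]$ into cells $I_k=[kh,(k+1)h)$. Put $u_k=(k+1)h$, $g_k=NG(I_k)$ and $n_k=NH(I_k)$. Then
\begin{equation}\label{cell}
cu_kg_k\le n_k\le u_kg_k .
\end{equation}
This is clear for $k\ge1$, and follows from Assumption \ref{a3}(i) for $k=0$. It holds for cells of any width at most one.

For $u\in I_k$ we have $a(u)\ge K(1)H(I_k)\ge cu_kG(I_k)$. Also $v+h\le2u_k(1+|z|)$, where $z=(v-u)/h$. Summing over cells, as in the covering lemma of \cite{DK}, gives for all $q\ge0$ and $\phi\ge0$
\begin{equation}\label{cover}
\int\frac{(1+|z|)^qK(z)}{a(u)}G(du)\le\frac{C_q}{v+h},\qquad E_Q\{(1+|Z|)^q\phi(X)\}\le C_qE\phi(X).
\end{equation}
The same argument gives $\bar M^+(v)\le C/(v+\zeta)$.

\subsection*{Lemmas for a fixed parameter}

The first lemma is a sample version of \eqref{cover}, in the spirit of \cite{Stone}. A \emph{block} is either a cell that contains a treated unit, or a maximal run of cells that contain none. For a block $J$, let $N^0_J$ be its number of controls and $N^1_J$ the larger of one and its number of treated units. Let $k(i)$ be the cell of unit $i$, and put $\rho_k=\log(k+2)/u_k$.

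\begin{lemma}\label{Lstone}
(i) For every $h>0$ and every sample, $\sum_jM_j^2\le C\sum_J(N_J^0)^2/N^1_J$.

(ii) Under $P_\beta$, $R=\max_j\sum_i\omega_{ij}/\rho_{k(i)}$ satisfies $P_\beta(R>x)\le Ce^{-cx}$.
\end{lemma}

\begin{proof}
We first show that, for each treated $j$,
\begin{equation}\label{block}
\sum_JN_J^1\max_{i:U_i\in J}\omega_{ij}\le C .
\end{equation}
In a cell with treated units, $\omega_{ij}\le K_{ij}/\{K(1)N^1_J\}$, so these cells contribute at most $C$. Number the runs outward from $U_j$ on each side. If $i$ lies in the $r$th run and $r\ge2$, there is a treated $l$ between $j$ and $i$ with $|U_l-U_j|\ge(r-1)h$. Then $\omega_{ij}\le K_{ij}/K_{il}\le K(r-1)$ by \eqref{K}. The bound $K(r-1)$ is trivial for $r=1$, and \eqref{block} follows.

Let $M_{jJ}$ be the weight that $j$ receives from block $J$. By Cauchy--Schwarz and \eqref{block}, $M_j^2\le C\sum_JM_{jJ}N^0_J/N^1_J$. Summing over $j$ proves (i).

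For (ii), let $T_k=\sum_{i:U_i\in J}u_{k(i)}/N^1_J$ if a block $J$ starts at cell $k$, and $T_k=0$ otherwise. By \eqref{block}, $R\le C\max_kT_k/\log(k+2)$. Given all cell labels, the $W_i$ are independent with success probabilities at least $cu_{k(i)}$.

Suppose cell $k$ has $n$ units, one of them treated, and $T_k>x$. Then $nu_k>x$ and fewer than $nu_k/x$ of these units are treated. For large $x$ this has probability at most $e^{-cx}$ by Chernoff's bound. If a run starts at $k$ and $T_k>x$, there is no treated unit from cell $k$ up to the first cell at which $\sum u_{k(i)}$ exceeds $x$. This also has probability at most $e^{-cx}$. A union bound at the levels $x\log(k+2)$ proves (ii).
\end{proof}

\begin{lemma}\label{Lweights}
Let $D^\chi=\sum_jW_j\{M_j^\chi-\bar M^\chi(U_j)\}^2$. Then $D^+\prec N^{1-\delta/3}V$. At $\beta^*$, $D^-=o_p(NV)$.
\end{lemma}

\begin{proof}
Write $\chi_k=\chi\1_{I_k}$ and $E_k=\sum_jW_j|M_j^{\chi_k}-\bar M^{\chi_k}(U_j)|$. We have $\bar M^{\chi_k}(v)\le Cu_k^{-1}\sup_{u\in I_k}K\{(v-u)/h\}$. Cauchy--Schwarz therefore gives
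\begin{equation}\label{DE}
D^\chi\le(R+C)\sum_k\rho_kE_k .
\end{equation}
Let $\bar n_k=\sum_le^{-c|l-k|}n_l$, with $c$ as in \eqref{K}. We claim that, for every $q\ge1$,
\begin{equation}\label{Ek}
\|E_k\|_1\le C\bar n_k^{2/3}/u_k,\qquad\|E_k\|_q\le C_q(1+\bar n_k^{2/3})/u_k .
\end{equation}

First, $E_k$ is at most the number of units in $I_k$ plus $\sum_jW_j\bar M^{\chi_k}(U_j)$. Each of these sums has mean at most $g_k$ and terms at most $C/u_k$. By \eqref{cell} and Rosenthal's inequality, $\|E_k\|_1\le Cn_k/u_k$ and $\|E_k\|_q\le C_q(1+n_k)/u_k$. This proves \eqref{Ek} when $n_k<1$.

Now let $n_k\ge1$. Replacing $A_i$ by $Na(U_i)$ gives
\[
E_k\le\sum_{i:U_i\in I_k}(1-W_i)\Big|1-\frac{A_i}{Na(U_i)}\Big|
+\sum_jW_j\Big|\sum_i\frac{(1-W_i)\chi_k(U_i)K_{ij}}{Na(U_i)}-\bar M^{\chi_k}(U_j)\Big| .
\]
We use the following fact. Let $S_i$ be an event determined by observation $i$ with $NP_\beta(S_i)=n$, and let $E(\xi_i^{2q}\mid S_i)\le x^{2q}$ with $\xi_i\ge0$. Then $\|\sum_i\1_{S_i}\xi_i\|_q\le C_q(1+n)x$. To see this, bound the $q$th power by $(\sum_i\1_{S_i})^{q-1}\sum_i\1_{S_i}\xi_i^q$ and apply Cauchy--Schwarz given $S_i$.

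On $I_k$ we have $Na\ge cn_k$. By Rosenthal's inequality, the fact applies to the first sum with $x=C_qn_k^{-1/2}$. It applies to the terms of the second sum that have $U_j\in I_l$ with $x=C_qe^{-c|l-k|}\sqrt{g_k}/n_k$. Leaving out the conditioning observation multiplies the means by $1-1/N$, and these bounds absorb the difference. Hence $\|E_k\|_q\le C_q\bar n_k/(u_k\sqrt{n_k})$. Since $\min(n_k,\bar n_k/\sqrt{n_k})\le\bar n_k^{2/3}$, \eqref{Ek} follows.

Let $\mathcal K$ be the set of $k$ with $\int\chi_k\,dG>0$. By H\"older's inequality,
\[
\sum_{\mathcal K}\frac{\rho_k\bar n_k^{2/3}}{u_k}\le S_1^{2/3}S_2^{1/3},\qquad
S_1=\sum_{\mathcal K}\frac{\bar n_k}{u_k^2},\qquad S_2=\sum_{\mathcal K}\frac{\log^3(k+2)}{u_k^2}.
\]
Because $u_l\le u_k(1+|l-k|)$, we have $S_1\le C\sum_ln_l/u_l^2\le CNV$.

For the core, $S_2\le C\log^3N/(h\zeta)\le CN^{1-\delta}V\log^3N$. Markov's inequality with large $q$ in \eqref{DE} and \eqref{Ek} gives the first claim.

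For the tail, $S_2\le Ch^{-2}$, so $D^-=O_p(S_1^{2/3}h^{-2/3})$. In Case A this is $o_p(NV)$. In Case B, $S_1\le CNE(p^{-1}\1\{p\le4\zeta\})+o(1)=o(N)$, with the same conclusion.
\end{proof}

\begin{lemma}\label{Lbias}
There is $c>0$ such that, for $\chi=\chi_\pm$,
\[
\sum_{i,j}\chi(U_i)\omega_{ij}\{m_\beta(U_j)-m_\beta(U_i)\}-Nb^\chi(\beta)\prec N^{1/2-c}.
\]
\end{lemma}

\begin{proof}
Let $\ell(u,r)=r/\{u(1-u)+r\}^\alpha$. This is nondecreasing in $r$, and $\ell(u,r)/r$ is nonincreasing in $r$. Assumption \ref{a3}(ii) implies
\begin{equation}\label{mod}
|m_\beta(v)-m_\beta(u)|\le C\ell(u,|v-u|).
\end{equation}
Indeed, for $|v-u|\le u(1-u)/2$ use the derivative bound. Otherwise use the bound $C|v-u|^{1-\alpha}$, which follows by integration if $\alpha<1$ and from boundedness if $\alpha=1$.

For a control $i$, put $d_i=\sum_j\omega_{ij}\{m_\beta(U_j)-m_\beta(U_i)\}$. Put $d(u)=E_Q\{m_\beta(U)-m_\beta(u)\mid U'=u\}$.

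\emph{Cells with $n_k\ge\Lambda$.} Let $z_k=h+\sup_{I_k}u(1-u)$ and $\ell_k=hz_k^{-\alpha}$. The kernel is negligible at distances above $\Lambda h$, so $|d|\le C\Lambda\ell_k$ on $I_k$. Write
\[
d_i-d(U_i)=A_i^{-1}\sum_jW_jK_{ij}\{m_\beta(U_j)-m_\beta(U_i)-d(U_i)\}.
\]
Given observation $i$, the terms are independent, centered and bounded by $C\Lambda\ell_k$. Their total variance is at most $C\Lambda^2\ell_k^2Na(U_i)$. Also $A_i\ge Na(U_i)/2$ outside an event of negligible probability. Bernstein's inequality gives $d_i-d(U_i)\prec\ell_k/\sqrt{n_k}$.

The cell contains $\prec g_k$ units. The sum of $(1-W_i)\chi(U_i)d(U_i)$ over the cell differs from its mean by $\prec\ell_k\sqrt{g_k}$. By \eqref{cell} and $z_k\le2u_k$, the total error from these cells is
\[
\prec\sum_k\ell_k\sqrt{g_k/z_k}\le h\Big(\sum_kg_kz_k^{-\nu}\Big)^{1/2}\Big(\sum_kz_k^{\nu-2\alpha-1}\Big)^{1/2}\le C\sqrt N\,h^{(\nu+1-2\alpha)/2}.
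\]

\emph{Cells with $n_k<\Lambda$.} For $u$ in such a cell, let $r(u)$ be the least $r\in\{2h,4h,\dots\}$ for which the cell of width $r$ containing $u$ has $NH\ge\Lambda$. For large $N$, $r(u)<2$. Outside an event of negligible probability, every cell of these widths with $NH\ge\Lambda$ contains a treated unit. By \eqref{K}, the sample weights and the population weights both put mass at most $NK(\Lambda)$ at distances above $r(u)+\Lambda h$. Thus $|d_i|$ and $|d(u)|$ are at most $C\Lambda\ell(u,r(u))$, with $u=U_i$ in the first case.

The set $\{u:r(u)=r\}$ is a union of cells $J$ of width $r/2$ with $NH(J)<\Lambda$. Let $u_J$ be the right endpoint of $J$. By \eqref{cell} and Markov's inequality,
\[
NG(J)\le C\min(\Lambda/u_J,\,Nu_J^\nu)\le C\Lambda N^{\alpha/(1+\nu)}u_J^{\alpha-1}.
\]
The number of units in $J$ is $\prec1+NG(J)$. Moreover,
\[
\sum_Ju_J^{\alpha-1}\sup_{u\in J}\ell(u,r)\le C\sum_J\Big(\frac r{u_J}+\frac r{|1-u_J|+r}\Big)\le C\log N .
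\]
There are $O(\log N)$ values of $r$. So the sample and population contributions of these cells are both $\prec N^{\alpha/(1+\nu)}$.

The lemma follows because $\nu>2\alpha-1$ and $h=O(N^{-\epsilon})$.
\end{proof}

\begin{lemma}\label{Lpop}
Uniformly on $\mathcal B_N$: (i) $E|U\bar M^\chi(U)-(1-U)|\to0$ for $\chi=1$ and $\chi=\chi_+$; (ii) $b(\beta)=o(h\sqrt V)$.
\end{lemma}

\begin{proof}
Take any sequence $\beta\in\mathcal B_N$. Translation and dilation are continuous in $L^1$. By Assumption \ref{a1}(ii), the density $f_\beta$ of $U$ therefore converges in $L^1$ to the density $f$ of $p$.

Let $\bar K=K/\int K$, $\bar K_h=h^{-1}\bar K(\cdot/h)$ and $g(u)=uf_\beta(u)$. Under $Q$, the pair $(U',Z)$ has density
\begin{equation}\label{dens}
f_\beta(u)\bar K(z)\,\frac{g(u+hz)}{(\bar K_h*g)(u)} .
\end{equation}
The numerator and denominator of the ratio both converge to $uf(u)$ in $L^1(du\,\bar K(z)dz)$. By Scheff\'e's lemma, \eqref{dens} converges in $L^1$ to $f(u)\bar K(z)$.

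The function $v\bar M^\chi(v)f_\beta(v)$ is the density of $U'+hZ$ under the measure $\chi(U')(1-U')\,dQ$. It therefore converges in $L^1$ to $(1-v)f(v)$. This proves (i).

For (ii), fix $\eta>0$ and let $J=[\eta,1-\eta]$. By \eqref{mod},
\[
(1-U')|m_\beta(U)-m_\beta(U')|\le Ch(1+|Z|)(U'+h)^{-\alpha}.
\]
Since $U+h\le(U'+h)(1+|Z|)$, \eqref{cover} gives
\begin{equation}\label{ZV}
E_Q\{(1+|Z|)^2/(U'+h)\}\le CV .
\end{equation}
By Cauchy--Schwarz, the event $U'\notin J$ contributes to $b$ at most
\[
Ch\sqrt V\,\{E(U^{1-2\alpha}\1\{U\notin J\})\}^{1/2}\le Ch\sqrt V\,\eta^{(\nu+1-2\alpha)/2}.
\]
Extend $m_\beta$ by zero outside $(0,1)$. For $u\in J$ and all real $v$, $|m_\beta(v)-m_\beta(u)|\le C_\eta|v-u|$. As $E_QZ^2\le C$, on $J$ we may replace \eqref{dens} by $f\bar K$ at a cost of $o(h)$. Put $\phi(u)=(1-u)f(u)\1_J(u)$. By symmetry of $K$, the resulting integral equals
\[
\frac12\iint\bar K(z)\{\phi(u)-\phi(u+hz)\}\{m_\beta(u+hz)-m_\beta(u)\}\,du\,dz .
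\]
Its absolute value is at most $C_\eta h\int|z|\bar K(z)\|\phi-\phi(\cdot+hz)\|_1dz=o(h)$. Now let $\eta\to0$.
\end{proof}

\subsection*{The effect of estimating the score}

Let $\gamma_\beta(X)=\bar M^+(p_\beta(X))$, where $\bar M^+$ is also computed at $\beta$.

\begin{lemma}\label{Lbeta}
Uniformly in $\beta,\beta'\in\mathcal B_N$:

(i) $|\nabla b(\beta)|\le C/h$ and $b^-(\beta)-b^-(\beta^*)=o(N^{-1/2})$;

(ii) $E\{p(\gamma_\beta-\gamma_{\beta'})^2\}$ is $o(V)$, and is at most $C|\beta-\beta'|/h$ plus a negligible term;

(iii) $E(e_\beta-e_*)^2\le CN^{-1/2}$.
\end{lemma}

\begin{proof}
Put $\Xi=\{\Gamma(X)+\Gamma(X')+\Gamma(X'')\}\{(1+|Z|)^2+(1+|Z''|)^2\}$. By \eqref{cover}, each $Q$-moment of $\Xi$ is bounded. Differentiate in $\beta$ with the covariates held fixed. Assumption \ref{a2} and $U\le(U'+h)(1+|Z|)$ give
\[
\Big|\nabla\log\frac{K(Z)}{a(U')}\Big|\le C\,\frac{U'+h}h\,E_Q(\Xi\mid X,X').
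\]
Also $|\nabla\log U|\le\Gamma(X)$ and $|\nabla\{\chi_\pm(U')(1-U')\}|\le C\Gamma(X')$. Hence $|\nabla b|\le C/h$ and $|\nabla b^-|\le CN^\delta G([0,2\zeta])^{1/2}$. The last bound tends to zero because $G([0,2\zeta])\le C\zeta^\nu$. This proves (i).

The same derivative bounds and $U'+h\le(U+h)(1+|Z|)$ give
\[
E\{U|\nabla\gamma_\beta|/(U+h)\}\le Ch^{-1}E_Q\{(1+|Z|)\Xi\}\le C/h .
\]
On $\{\Gamma\le N^\delta\}$ we have $p(\gamma_\beta-\gamma_{\beta'})^2\le Cp|\gamma_\beta-\gamma_{\beta'}|/(p+h)$. Integrating along the segment from $\beta$ to $\beta'$ and using \eqref{ratio} gives the second bound in (ii). In Case A that bound is $O\{1/(\sqrt Nh)\}=o(V)$. In Case B, $p\gamma_\beta-p\gamma_{\beta'}$ is bounded on $\{\Gamma\le N^\delta\}$ and tends to zero in probability by Lemma \ref{Lpop}(i). Dominated convergence applies because $Ep^{-1}<\infty$.

For (iii), Assumption \ref{a3}(ii) shows that $m_\beta(U)-m_\beta(p)$ and $m_*(U)-m_*(p)$ are bounded by $C\Gamma/\sqrt N$. Conditional means minimize squared error, so
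\[
\|\mu-m_*(U)\|_2\le\|e_*\|_2+C/\sqrt N\le\|e_\beta\|_2+2C/\sqrt N .
\]
By Pythagoras, $\|m_\beta(U)-m_*(U)\|_2^2=\|\mu-m_*(U)\|_2^2-\|e_\beta\|_2^2\le C/\sqrt N$, and (iii) follows.
\end{proof}

\begin{proposition}\label{Pexp}
The following expansions hold:
\begin{gather}
\sum_jW_j\{\hat M_j-\bar M_*(p_j)\}^2=o_p(NV),\label{P2}\\
\sum_jW_j\hat M_jY_j=\sum_i\{(1-W_i)m_*(p_i)+W_i\bar M_*(p_i)\varepsilon_i\}+Nb(\hat\beta)-Nc_1^\top(\hat\beta-\beta^*)+o_p(\sqrt{NV}).\label{P1}
\end{gather}
\end{proposition}

\begin{proof}
We work on the event that $\hat\beta\in\mathcal B_N$ and $\max_i\Gamma(X_i)\le N^\delta$.

\emph{Step 1: change of measure.} Let $\mathcal G\subset\mathcal B_N$ be an $N^{-10}$-net of polynomial size that contains $\beta^*$. Let $\tilde\beta$ be its point nearest to $\hat\beta$. The nonzero weights satisfy $|\nabla\log\omega_{ij}|\le CN^\delta h^{-2}$. Together with Lemma \ref{Lbeta}(i), this lets us replace $\hat\beta$ by $\tilde\beta$ in the weights and in $b$.

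The gradient of the log-likelihood is at most $N^{1+\delta}$. Since $\hat\beta$ maximizes the likelihood, its value at $\tilde\beta$ is at least half its value at $\beta^*$. Let $S_\beta$ be events determined by $(X_i,W_i)_{i\le N}$. On our working event, $S_{\tilde\beta}$ then has probability at most $2\sum_{\beta\in\mathcal G}P_\beta(S_\beta)$. Thus the bounds stated with $\prec$ hold at $\tilde\beta$ under the true law.

\emph{Step 2: the tail.} We claim that
\begin{equation}\label{tail}
\sup_{\beta\in\mathcal B_N}\sum_j|M_j^-(\beta)-M_j^-(\beta^*)|=o_p(\sqrt{NV}).
\end{equation}
Only controls with $p_i\le4\zeta$ contribute, and each contributes at most two. Their number is $O_p\{NG_*([0,4\zeta])\}$. If $NH_*([0,4\zeta])\le\Lambda$, then by \eqref{cell} this number is $O_p(\Lambda/\zeta)=o_p(\sqrt{NV})$.

Otherwise, with probability tending to one, some treated unit has $p\le4\zeta$. By \eqref{K} and \eqref{ratio}, each contributing control then gives negligible total weight to units with $p_j>40\zeta$. For the remaining $j$, \eqref{ratio} shows that $\log K_{ij}$ and $\chi_-(U_i)$ vary by at most $C(\zeta/h)^2N^{\delta-1/2}=CN^{3\delta-1/2}$. The left side of \eqref{tail} is therefore $O_p(N^{1/2+3\delta}\zeta^\nu)=o_p(\sqrt N)$.

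Now define
\[
\psi_\beta^\pm=(1-W)\chi_\pm(U)m_\beta(U)+W\bar M^\pm(U)e_\beta .
\]
If the sample contains a treated unit, then $\sum_jM_j^\pm\mu(X_j)-\sum_i\psi^\pm_{\beta,i}$ equals the double sum of Lemma \ref{Lbias} plus $\sum_jW_j\{M_j^\pm-\bar M^\pm(U_j)\}e_{\beta,j}$. Under $P_\beta$, given all $(U_i,W_i)$, the $e_{\beta,j}$ are independent, bounded and centered. Apply Hoeffding's inequality to the core and Chebyshev's inequality to the tail at $\beta^*$. With Lemmas \ref{Lweights}, \ref{Lbias} and \ref{Lbeta}(i), Step 1 and \eqref{tail}, we obtain
\begin{equation}\label{mid}
\sum_jW_j\hat M_j\mu(X_j)=\sum_i(\psi^+_{\tilde\beta,i}+\psi^-_{*,i})+Nb(\hat\beta)+o_p(\sqrt{NV}).
\end{equation}

\emph{Step 3: the mean of the core.} Since $E(e_\beta\mid U)=0$, under the true law
\[
E\psi^+_\beta=E\{(1-p)\chi_+(U)\mu(X)\}+E[(p-U)\{\chi_+(U)+\gamma_\beta\}e_\beta].
\]
The gradient of the first term is at most $CE(\Gamma\1\{U\le2\zeta\})=o(1)$. In the second term, $U\{\chi_+(U)+\gamma_\beta\}e_\beta$ is bounded and tends to $e_*$ in probability, by Lemmas \ref{Lpop}(i) and \ref{Lbeta}(iii). Also
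\[
\sqrt N\,\{(p-U)/U+\dot p^\top(\beta-\beta^*)/p\}\to0
\]
pointwise, and this quantity is bounded by $C\Gamma$ on $\{\Gamma\le N^\delta\}$. Hence, uniformly on $\mathcal B_N$,
\begin{equation}\label{drift}
E(\psi^+_\beta-\psi^+_*)=-c_1^\top(\beta-\beta^*)+o(N^{-1/2}).
\end{equation}

\emph{Step 4: the fluctuation of the core.} We use \cite[Lemma 19.33]{vdV}. For $n$ functions bounded by $x$ with second moments at most $v$, the expected largest absolute centered sum is at most $C\{\sqrt{Nv\log(1+n)}+x\log(1+n)\}$. All functions in this step are bounded by $C/\zeta\le CN^{-\delta}\sqrt{NV}$.

By Lemma \ref{Lbeta}(iii), the function $\psi_\beta^+-\psi_*^+-W(\gamma_\beta-\gamma_*)e_*$ has second moment at most $CN^{-1/2}/\zeta\le CN^{-\delta}V$. Its centered sums are therefore $o_p(\sqrt{NV})$ uniformly on $\mathcal G$.

For $W(\gamma_\beta-\gamma_*)e_*$, chain along nets of $\mathcal G$ with mesh $2^{-l}L/\sqrt N$, for $0\le l\le C\log N$. Level $l$ has at most $C^{l+1}$ links. By Lemma \ref{Lbeta}(ii), each link has second moment at most $V\min(\eta_N,C2^{-l})$, where $\eta_N\to0$. The expected maximum is at most
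\[
C\sqrt{NV}\sum_{l\ge0}\sqrt{(l+1)\min(\eta_N,C2^{-l})}+C\Lambda/\zeta=o(\sqrt{NV}).
\]
With \eqref{mid} and \eqref{drift}, this proves \eqref{P1} with $\mu(X_j)$ in place of $Y_j$ on both sides.

\emph{Step 5: conclusion.} Lemma \ref{Lbeta}(ii) and Bernstein's inequality give
\[
\max_{\beta\in\mathcal G}\sum_jW_j(\gamma_\beta-\gamma_*)^2(X_j)=o_p(NV)+O_p(\Lambda/\zeta^2)=o_p(NV).
\]
Lemma \ref{Lweights}, Step 1 and \eqref{tail} now yield \eqref{P2}. Finally, condition on all $(X_i,W_i)$. By \eqref{P2} and Chebyshev's inequality,
\[
\sum_jW_j\{\hat M_j-\bar M_*(p_j)\}\{Y_j-\mu(X_j)\}=o_p(\sqrt{NV}).
\]
This completes the proof of \eqref{P1}.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

Write $\bar M_1=\bar M_*(p)$, and let $\bar M_0$ be its counterpart for controls. Define
\begin{align*}
\Psi_N&=m_1(p)-m_0(p)-\tau+(2W-1)(1+\bar M_W)\varepsilon-(c_1+c_0)^\top I^{-1}s,\\
\Psi_{t,N}&=\pi^{-1}[W\{Y-m_0(p)-\tau_t\}-(1-W)\bar M_0\varepsilon-c_0^\top I^{-1}s].
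\end{align*}
Both have mean zero. Put $\sigma_N^2=E\Psi_N^2$ and $\sigma_{t,N}^2=E\Psi_{t,N}^2$. Exchanging the groups changes the sign of $\dot p$, so Proposition \ref{Pexp} gives
\begin{align*}
\hat\tau-\tau-B_N(\hat\beta)&=N^{-1}\textstyle\sum_i\Psi_{N,i}+o_p(\sqrt{V_N/N}),\\
\hat\tau_t-\tau_t-B_{t,N}(\hat\beta)&=N^{-1}\textstyle\sum_i\Psi_{t,N,i}+o_p(\sqrt{V_{t,N}/N}).
\end{align*}
The second line uses the proposition only for the control group. It also uses $N_1/N=\pi+O_p(N^{-1/2})$ and Lemma \ref{Lpop}(ii).

We next find the order of the variances. Let $V_1=E(p+h)^{-1}$. By \eqref{cover}, $E\{p(1+\bar M_1)^2\}\le CV_1$. For the lower bound, take $Q$ at $\beta^*$. Then
\[
E\frac{p(1+\bar M_1)}{p+h}=E_Q\Big(\frac{U'}{U'+h}+\frac{1-U'}{U+h}\Big)\ge E_Q\frac1{(U'+h)(1+|Z|)}\ge cV_1,
\]
where the last step follows from Cauchy--Schwarz and \eqref{ZV}, which holds here with $V_1$ in place of $V$. Another application of Cauchy--Schwarz gives $E\{p(1+\bar M_1)^2\}\ge cV_1$. The same holds for controls. Conditioning on $(X,W)$ and using Assumption \ref{a1}(iii), we get $\sigma_N^2\asymp V_N$ and $\sigma_{t,N}^2\asymp V_{t,N}$. The bias bounds now follow from Lemma \ref{Lpop}(ii).

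If $Ep^{-1}<\infty$, Lemma \ref{Lpop}(i) and dominated convergence give $E[p^{-1}\{p\bar M_1-(1-p)\}^2]\to0$. Hence $\Psi_N\to\Psi$ and $\Psi_{t,N}\to\Psi_t$ in $L^2$ under the respective moment conditions. This gives the stated variance limits, and asymptotic normality in Case B. If the moment condition fails, then $V\to\infty$.

In Case A, \eqref{cover} gives $E\Psi_N^4\le CV_N/h^2=o(NV_N^2)$, and likewise for $\Psi_{t,N}$. Lyapunov's theorem applies. \qed

\subsection*{Proof of Proposition \ref{small}}

For large $N$ the tail is empty, and $\gamma_\beta$ is bounded. So $1/\zeta$ can be replaced by a constant in Steps 4 and 5. The lower bound on $h$ in \eqref{H} was used in two further places, Lemma \ref{Lweights} and the chaining argument based on Lemma \ref{Lbeta}(ii).

In Lemma \ref{Lweights} we now have $S_2\le Ch^{-1}\log^3N$. This gives $D^+\prec N^{1-\epsilon/3}$.

In \eqref{dens} we have $f_\beta\le C(\bar K_h*g+|g-\bar K_h*g|)$. So the $L^1$ distance between \eqref{dens} and $f_\beta\bar K$ is $O(h^\epsilon)$. The proof of Lemma \ref{Lpop}(i) then gives $E|U\gamma_\beta-(1-U)|=O(h^\epsilon)$, and hence $E(\gamma_\beta-\gamma_*)^2=O(h^\epsilon+N^{-1})$. One application of the maximal inequality on $\mathcal G$ replaces the chaining. The rest is as in Case B. \qed

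\subsection*{Proof of Theorem \ref{var}}

Let $\Delta_{w,i}=\hat m_w(\hat p_i)-m_w(p_i)$. The sets $\{x:p_\beta(x)\in J\}$, with $J$ an interval, form a Vapnik--Chervonenkis class. So the sums of $W\varepsilon\1\{U\in J\}$ differ from their means by $O_p(\sqrt N)$, uniformly in $\beta$ and $J$. By Lemma \ref{Lbeta}(iii), for $\beta\in\mathcal B_N$,
\[
E(W\varepsilon\1\{U\in J\})=E\{(pe_*-Ue_\beta)\1\{U\in J\}\}=O(N^{-1/4}).
\]
Therefore, uniformly in $i$, $\hat m_1(\hat p_i)$ is the average of $m_1(p_j)$ over the neighbors used, plus $O_p(N^{-1/20})$.

The largest value of $|p_i-p_j|$ over all units $i$ and their neighbors $j$ tends to zero in probability. Indeed, $\max_i|\hat p_i-p_i|=o_p(1)$, and for each $\eta>0$ the support of $p$ is covered by finitely many intervals of length $\eta$ with positive $H_*$-measure.

The same arguments apply to controls. If $\alpha<1$, then $m_w$ is uniformly continuous, so $\max_i|\Delta_{w,i}|=o_p(1)$. If $\alpha=1$, the maximum is $O_p(1)$, and it is $o_p(1)$ over $p_i\in[\eta,1-\eta]$. In that case $E\{p(1-p)\}^{-1}<\infty$, so $E[(1+\bar M_W)^2\1\{p\notin[\eta,1-\eta]\}]$ is uniformly small for small $\eta$. In either case,
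\[
\sum_i(1+\1\{W_i=w\}\bar M_{w,i}^2)\Delta_{w,i}^2=o_p(NV).
\]
For the ATT only $w=0$ is needed, here and below.

Let $\xi_w=\1\{W=w\}(1+\bar M_w)\varepsilon$ and $\hat\xi_{w,i}=\1\{W_i=w\}(1+\hat M_i)\hat\varepsilon_i$. The last display, \eqref{P2} and $E(\varepsilon^2\mid X,W)\le C$ give $\sum_i(\hat\xi_{w,i}-\xi_{w,i})^2=o_p(NV)$.

We also have $\sum_i|\hat s_i-s_i|^2=o_p(N)$, and $\xi_ws/\sqrt V$ is bounded in $L^{4/3}$. By Lemma \ref{Lpop}(i), $(2w-1)E(\xi_ws)\to c_w$. Thus $\hat c_w-c_w=o_p(\sqrt V)$ and $\hat I\xrightarrow{p}I$. By Theorem \ref{main}, $\hat\tau-\tau=o_p(\sqrt V)$. Together these give $\sum_i(\hat\Psi_i-\Psi_{N,i})^2=o_p(NV)$.

Finally, $\sum_i\Psi_{N,i}^2/(N\sigma_N^2)\xrightarrow{p}1$. This follows from the fourth moment bound in Case A and from $L^2$ convergence in Case B. The argument for the ATT is the same. \qed

\subsection*{Proof of Theorem \ref{iff}}

Sufficiency follows from Theorems \ref{main} and \ref{var}. For necessity, take the logit link, one covariate $X=\log\{p/(1-p)\}$ and $\beta^*=1$. Let $\xi$ be a symmetric random sign independent of $(X,W)$.

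\medskip\noindent\emph{(a) Suppose $\liminf Nh^2=0$.} Let $Y(0)=Y(1)=\xi$. Choose sample sizes $N^{(1)}<N^{(2)}<\cdots$. Put $r_0=1/4$, and at $N=N^{(n)}$ put $r_n=\max(h_N,N^{-3/5})$ and $a_n=1/(Nr_n^{3/2})\le N^{-1/10}$. The sizes can be chosen so that
\[
\sum_{n\ge1}a_n<\tfrac12,\qquad N^{(n)}r_n^2\le r_{n-1}^3,\qquad N^{(n)}\sum_{l>n}a_l\to0 .
\]
Give $p$ the density $f(u)=\sum_{n\ge0}a_nu^{-1/2}\1\{r_n\le u\le1/2\}$, where $a_0>0$ makes $f$ integrate to one.

The function $\sqrt u\,f(u)$ is nondecreasing on $(0,1/2]$, so $P(p\le u/4)\le P(p\le u)/2$ there. Hence $P(X\le x-\log8)\le P(X\le x)/2$ for $x\le0$. This gives all moments of $X$, and Assumption \ref{a3}(i) for $\beta\in[1/2,2]$. The other assumptions hold with $\alpha=1/2$.

Take $N=N^{(n)}$ and $r=r_n$. With probability tending to one, no unit comes from a component $l>n$ of the mixture. We may therefore discard these components and renormalize. Then
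\begin{equation}\label{mom}
NEp^{-1}\le Cr^{-2},\qquad Nr^3Ep^{-2}\le C .
\end{equation}
We may also assume that $\hat\beta>0$ and that $\hat p_i/p_i\in[1/2,2]$ for all $i$.

We first bound the sum of squared weights. Order the units by $X$, and call a maximal set of consecutive controls a string. The controls in a block $J$ belong to at most $2N^1_J$ strings. By Lemma \ref{Lstone}(i), $\sum_jW_j\hat M_j^2$ is at most a constant times the sum of the squared string lengths. Given the covariates, the expected number of consecutive controls from unit $i$ upward is at most $1/p_i$. So that sum has mean at most $2NEp^{-1}$. The same argument for the other group gives $O_p(N)$, because $p\le1/2$. By \eqref{mom},
\[
S^2:=\sum_j(1+\hat M_j)^2=O_p(r^{-2}).
\]

We next bound the largest weight from below. With probability bounded away from zero, the interval $[r,2r]$ contains the true scores of a treated unit and of at least $c/r$ controls. By \eqref{mom}, $T=1+\sum_lW_l(r/p_l)^3=O_p(1)$.

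For each of these controls $i$, the treated unit $j$ with the nearest fitted score has $\hat p_j\le8r$. There are at most $CT$ such units $j$. By \eqref{K} and $h\le r$, every treated $l$ satisfies
\[
K_{il}/K_{ij}\le K\{(\hat p_l-8r)_+/r\}\le C(r/p_l)^3 .
\]
So $\omega_{ij}\ge c/T$, and hence $\max_j\hat M_j\ge c/(rT^2)$. It follows that $\liminf_nE\sum_j(1+\hat M_j)^4/S^4>0$.

Given all $(X_i,W_i)$, the variable $T_N=N\hat\tau/S$ is a sum of independent signs whose squared coefficients add to one. Its sixth moment is bounded, and
\[
ET_N^4=3-2E\sum_j(1+\hat M_j)^4/S^4
\]
stays away from $3$. Thus $T_N$ does not converge in distribution to $\mathcal N(0,1)$.

It remains to compare $T_N$ with the $t$-statistic. The uniform bound in the proof of Theorem \ref{var} gives $\max_i|\hat m_w(\hat p_i)|=o_p(1)$. Also $\max_i|\hat s_i|=o_p(\sqrt N)$. Apply Cauchy--Schwarz to the part of $\hat c_w$ that involves $\hat m_w$, and take the conditional variance of the part that involves $Y$. This gives $\hat c_w=o_p(S/\sqrt N)$. Since $\hat\tau=O_p(S/N)$, we have $N\hat\sigma^2/S^2\xrightarrow{p}1$. The $t$-statistic is therefore $T_N+o_p(1)$.

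\medskip\noindent\emph{(b) Suppose $\limsup Nh^2=\infty$.} Let $Y(0)=\xi$ and $Y(1)=p+\xi$. We first find a positive continuous periodic function $\theta$ such that
\[
\kappa_\theta:=\frac1{\langle\theta\rangle}\Big\langle\theta(x)\,\frac{\int zK(z)\theta(x+z)\,dz}{\int K(z)\theta(x+z)\,dz}\Big\rangle>0,
\]
where $\langle\cdot\rangle$ is the integral over one period. Choose $y>0$ with $k=K(y)<1$. For the measure with mass one at $0$ and mass two at $y$, the integral in the large brackets equals
\[
\frac{2ky}{1+2k}-\frac{2ky}{2+k}>0 .
\]
Repeat this measure with a long period, and convolve it with a concentrated, positive, continuous periodic density. The kernel $K$ is continuous, positive and exponentially decaying, so the sign is preserved.

Take disjoint closed intervals $J_1,J_2,\dots$ in $[1/4,1/2]$, arranged from left to right, and probabilities $\eta_n\propto e^{-3^n}$. Give $p$ the density $f=\sum_n\eta_nf_n$. Here $f_n$ is the density proportional to $\theta(u/h)\1_{J_n}(u)$, with $h$ the bandwidth at a sample size $N^{(n)}$ to be chosen. Assumptions \ref{a1} and \ref{a3} hold, and the constants in \eqref{cover} are the same for all densities on $[1/4,1/2]$. In this model $b_0=0$.

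Fix $f_1,\dots,f_{n-1}$ and let $N^{(n)}=N\to\infty$. We evaluate $b_1(\beta)/h$ uniformly over $|\beta-1|\le n/\sqrt N$. It is the $Q$-expectation of a quantity bounded by $C|Z|$. Split this expectation according to the interval $J_l$ that contains the true score of $X'$.

The intervals with $l>n$ contribute at most $C(\sum_{l>n}\eta_l)^{1/2}$ in absolute value, by Cauchy--Schwarz. Each $J_l$ with $l\le n$ lies at a positive distance from all the others, and $E_QZ^2\le C$. So it contributes $\eta_l$ times the value of $b_1(\beta)/h$ for the density $f_l$ alone, up to $o(1)$. This error is uniform in the densities not yet chosen.

For $l<n$ that value tends to zero by Lemma \ref{Lpop}(ii). For $l=n$, the map $p\mapsto p_\beta(X)$ tends to the identity in $C^1[1/4,1/2]$. Dominated convergence and averaging over periods show that the value tends to
\[
\kappa_\theta|J_n|^{-1}\int_{J_n}(1-u)\,du\ge\kappa_\theta/2 .
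\]

Choose $N^{(n)}$ so large that these errors total at most $\eta_n/n$ and $\sqrt N\,h\,\eta_n\ge n$. Since $(\sum_{l>n}\eta_l)^{1/2}=o(\eta_n)$, we get $\sqrt NB_N(\hat\beta)\xrightarrow{p}\infty$ along $N^{(n)}$. Theorems \ref{main} and \ref{var} apply along this subsequence, with $\sigma_N$ bounded. So the $t$-statistic diverges.

\medskip
For the ATT, exchange the two groups in both examples. In (b), $b_0$ takes the role of $b_1$, and $B_{t,N}=-b_0/\pi$. In (a), the coefficients $1+\hat M_j$ become $1$ for treated units and $\hat M_j$ for controls, and the bounds on their sum of squares and their maximum are unchanged. \qed

\end{document}
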